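\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\St}{\mathrm{V}}

\begin{document}
\title[Riemannian distances across dimensions]{The Riemannian distances that compare positive definite matrices of different dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

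\begin{abstract}
Lim, Sepulchre, and Ye showed that, for the affine-invariant Riemannian distance, the two natural point-to-set distances between an $m$-dimensional and an $n$-dimensional ellipsoid coincide. We find all Riemannian metrics with this property. For $2\le m<n$, a continuous Riemannian metric on the cone of $n\times n$ positive definite matrices has it, for every isometric embedding of the smaller space in the larger, if and only if its cometric at $B$ is $\alpha\operatorname{tr}(BYBY)+\beta(\operatorname{tr}BY)^2+\operatorname{tr}(BYMY)$ with $\alpha\ge0$, $\alpha+n\beta\ge0$, and $M$ positive semidefinite. These are the affine-invariant metrics, the generalized Bures--Wasserstein metrics, and their mixtures. No invariance is assumed. We also show that every congruence invariant function of two matrices, Riemannian or not, has the property once the distance in dimension $m$ is suitably chosen, and we calculate the common value in several cases.
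\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The cone $\Sy^n_{++}$ of real symmetric or complex Hermitian positive definite matrices carries many Riemannian metrics. The best known is the \emph{affine-invariant metric} \cite[Chapter~6]{Bhatia}, with distance
\begin{equation}\label{eq:delta2}
\delta_2(A,B)=\Bigl[\sum\nolimits_{j=1}^n\log^2\lambda_j(A^{-1}B)\Bigr]^{1/2}.
\end{equation}
The Bures--Wasserstein \cite{BJL}, log-Euclidean, and Frobenius metrics are also in common use; see \cite{TP} for a survey. Each of them compares two ellipsoids, inner products, or covariances of the same dimension.

Following a construction for subspaces in \cite{YL}, Lim, Sepulchre, and Ye \cite{LSY} used $\delta_2$ to compare $A\in\Sy^m_{++}$ with $B\in\Sy^n_{++}$ when $m\le n$. One may enlarge the search on either side: move the ellipsoid of $A$ until it fits inside that of $B$, or move the ellipsoid of $B$ until it encloses that of $A$. The first motion takes place in $\Sy^m_{++}$ and the second in $\Sy^n_{++}$. The main theorem of \cite{LSY} says that the two cost the same, namely\footnote{The arXiv version of \cite{LSY} prints $\min$ in this formula. The proof given there yields $\max$.}
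\begin{equation}\label{eq:LSY}
\Bigl[\sum\nolimits_{j=1}^m\max\{0,\log\lambda_j(A^{-1}B_{11})\}^2\Bigr]^{1/2},
\end{equation}
where $B_{11}$ is the leading $m\times m$ block of $B$. We will call the equality of the two costs the \emph{containment identity}.

The closest subsequent work is that of Liu and Ye \cite{LY}, who established the identity for a range of divergences, among them those of Kullback--Leibler, Bhattacharyya, and R\'enyi. Like $\delta_2$, these are invariant under congruence, which allows the two matrices to be diagonalized together. The one non-invariant case that we know of comes from optimal transport. Alfonsi, Corbetta, and Jourdain \cite[Corollary~4.4]{ACJ} showed that the forward and backward Wasserstein projections in the convex order have equal cost, and the Gaussian case, worked out in \cite{AJ}, gives the identity for the Bures--Wasserstein distance when $m=n$. Cai and Lim \cite{CL} proved a related identity, without an order relation, for probability measures of different dimensions.

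Each of these results verifies an identity for prescribed distances. We will determine all the Riemannian distances for which the containment identity holds. The answer is simplest in terms of the \emph{cometric}, i.e., the quadratic form dual to the metric.
\begin{quote}
\emph{Let $2\le m<n$. A continuous Riemannian metric on $\Sy^n_{++}$ satisfies the containment identity for every isometric embedding of $m$-space in $n$-space, with some choice of distances in dimension $m$, if and only if its cometric at $B$ is}
\[
Y\mapsto\alpha\tr(BYBY)+\beta(\tr BY)^2+\tr(BYMY)
\]
\emph{for constants $\alpha\ge0$, $\alpha+n\beta\ge0$, and $M\succeq0$. It then satisfies the identity for every $m\le n$.}
\end{quote}
The theorem of \cite{LSY} is the case $(\alpha,\beta,M)=(1,0,0)$. The `if' part extends it to a family with $2+\dim\Sy^n$ parameters, for which simultaneous diagonalization is in general unavailable. We replace it by two differential equations, one that lifts curves to a higher dimension and one that carries the order along a curve. The `only if' part shows that no further Riemannian metric can be added. In particular, the identity fails for the log-Euclidean and Frobenius metrics, and the complete metrics that satisfy it are all congruence invariant.

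Outside the Riemannian setting, we show that congruence invariance alone is enough. With a suitable distance in dimension $m$, the identity holds for every invariant function of two matrices, with no continuity, convexity, or separability required. This part is elementary and refines the argument of \cite{LSY}. We give formulas for the common value in the congruence invariant case, in the Bures--Wasserstein case, and, after optimizing over the embedding, when $\beta=0$ and $M$ is scalar. We do not claim a closed form for a general member of the family.

\subsection*{Notations and terminologies}

Throughout, $\F$ is $\R$ or $\mathbb{C}$, $X^*$ is the conjugate transpose, and `Hermitian' and `unitary' mean `symmetric' and `orthogonal' when $\F=\R$. We write $\Sy^n\supseteq\Sy^n_+\supseteq\Sy^n_{++}$ for the Hermitian, positive semidefinite, and positive definite $n\times n$ matrices, and $A\preceq B$ when $B-A\in\Sy^n_+$. The real vector space $\Sy^n$ has the inner product $\tr(XY)$, with norm $\lVert\cdot\rVert_F$. We set
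\[
\St(m,n)\coloneqq\{U\in\F^{n\times m}:U^*U=I_m\},\qquad
\R^n_\downarrow\coloneqq\{x\in\R^n:x_1\ge\dots\ge x_n\},
\]
and $t_+\coloneqq\max\{t,0\}$. The vector of eigenvalues $\lambda(A^{-1}B)$ is arranged nonincreasingly. Functions of vectors and inequalities between vectors are taken entrywise.

A \emph{plane} is a two-dimensional subspace of $\F^n$. For a subspace $V$ with orthogonal projection $\Pi_V$, we write $X|_V\coloneqq\Pi_VX\Pi_V$ and $\Sy(V)\coloneqq\{Y\in\Sy^n:\im Y\subseteq V\}$. Thus $\Sy(V)^\perp=\{X\in\Sy^n:X|_V=0\}$. A \emph{curve} is a $C^1$ map from $[0,1]$ to a positive definite cone.

\section{Metrics on positive definite matrices}\label{sec:metrics}

We will specify a continuous Riemannian metric on $\Sy^n_{++}$ by its cometric. This is a family of positive definite quadratic forms $Q_B$ on $\Sy^n$, continuous in $B$, and the length of a tangent vector $X$ at $B$ is
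\[
\lVert X\rVert_B=\max\{\tr(XY):Q_B(Y)\le1\}.
\]
Let $Q_B(Y,Z)$ be the associated symmetric bilinear form, and define the invertible operator $K_B$ on $\Sy^n$ by $\tr(K_B(Y)Z)=Q_B(Y,Z)$. Then $\lVert K_B(Y)\rVert_B^2=Q_B(Y)$. The \emph{Riemannian distance} $\delta$ is the infimum of lengths of curves. It need not be complete.

\begin{definition}\label{def:family}
For $\alpha,\beta\in\R$ and $M\in\Sy^n$, let
\begin{equation}\label{eq:family}
Q^{\alpha,\beta,M}_B(Y)\coloneqq\alpha\tr(BYBY)+\beta(\tr BY)^2+\tr(BYMY).
\end{equation}
The triple $(\alpha,\beta,M)$ is \emph{admissible} if $\alpha\ge0$, $\alpha+n\beta\ge0$, $M\succeq0$, and \eqref{eq:family} is nondegenerate for every $B\in\Sy^n_{++}$.
\end{definition}

The operator belonging to \eqref{eq:family} is
\begin{equation}\label{eq:K}
K_B(Y)=\alpha BYB+\beta\tr(BY)B+\tfrac12(BYM+MYB).
\end{equation}
The first two terms of \eqref{eq:family} add up to $q(B^{1/2}YB^{1/2})$, where
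\begin{equation}\label{eq:q}
q(S)\coloneqq\alpha\tr S^2+\beta(\tr S)^2
=\alpha\bigl\lVert S-\tfrac{\tr S}{n}I\bigr\rVert_F^2+\tfrac{\alpha+n\beta}{n}(\tr S)^2.
\end{equation}
So the three inequalities in Definition~\ref{def:family} make \eqref{eq:family} positive semidefinite, vanishing exactly when $MY=0$ and $q(B^{1/2}YB^{1/2})=0$. For $n\ge2$, nondegeneracy is therefore automatic if $\alpha>0$ and $\alpha+n\beta>0$. It means $M\ne0$ if $\alpha>0=\alpha+n\beta$, it means $\rank M\ge n-1$ if $\alpha=0<\beta$, and it means $M\succ0$ if $\alpha=\beta=0$.

Several members of this family are familiar. The choice $M=0$ gives the affine-invariant metrics \cite{TP}. The choice $\alpha=\beta=0$ gives the generalized Bures--Wasserstein metrics of \cite{HMJG}, with the usual one at $M=4I$. Mixtures with $\beta=0$ and scalar $M$ arise from Hellinger--Kantorovich geometry on Gaussians \cite{LMTZ} and as the parallel-sum metric of \cite{YZ}.

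We record two elementary facts for later use. The first is a lower bound for distances that remains valid near the boundary of the cone.

\begin{lemma}\label{lem:local}
Let $B_0\in\Sy^n_+$, and suppose that $Q_B$ converges to a quadratic form $Q_{B_0}$ as $B\to B_0$ in $\Sy^n_{++}$. Let $Z\in\Sy^n$ and $\kappa>Q_{B_0}(Z)^{1/2}$. There are $r,\rho>0$ such that
\[
\delta(B,G)\ge\min\bigl\{\rho,\ \lvert\tr Z(B-G)\rvert/\kappa\bigr\}
\]
for all $B,G\in\Sy^n_{++}$ with $\lVert B-B_0\rVert_F\le r$.
\end{lemma}
\begin{proof}
Choose $r,c>0$ so that $Q_{B'}(Z)\le\kappa^2$ and $Q_{B'}(\cdot)\le c^2\lVert\cdot\rVert_F^2$ for all $B'\in\Sy^n_{++}$ with $\lVert B'-B_0\rVert_F\le2r$. At such points, $\lvert\tr ZX\rvert\le\kappa\lVert X\rVert_{B'}$ and $\lVert X\rVert_F\le c\lVert X\rVert_{B'}$. A curve from $B$ to $G$ that stays in this region has length at least $\lvert\tr Z(B-G)\rvert/\kappa$. One that leaves it has length at least $\rho\coloneqq r/c$.
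\end{proof}

\begin{lemma}\label{lem:scalar}
Let $W\ne0$ be a subspace of $\F^n$. If a linear map $\Lambda:\Sy(W)\to\Sy(W)$ satisfies $\Lambda(yy^*)\in\R\,yy^*$ for all $y\in W$, then it is a multiple of the identity.
\end{lemma}
\begin{proof}
The eigenvalue belonging to $yy^*$ is a continuous function on the projective space of $W$, which is connected. It takes finitely many values, so it is constant. The matrices $yy^*$ span $\Sy(W)$.
\end{proof}

\section{Sections of ellipsoids}\label{sec:sections}

Associate with $B\in\Sy^n_{++}$ the ellipsoid $\mathcal{E}_B\coloneqq\{x\in\F^n:x^*Bx\le1\}$. An isometric embedding of $\F^m$ in $\F^n$ is a matrix $U\in\St(m,n)$. Since $Ux\in\mathcal{E}_B$ exactly when $x\in\mathcal{E}_{U^*BU}$, the matrix $U^*BU$ represents the section of $\mathcal{E}_B$ by $\im U$. Hence, for $A\in\Sy^m_{++}$,
\begin{equation}\label{eq:contain}
U\mathcal{E}_A\subseteq\mathcal{E}_B\qquad\text{if and only if}\qquad U^*BU\preceq A.
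\end{equation}

The family \eqref{eq:family} is closed under taking sections.

\begin{lemma}\label{lem:restrict}
Let $(\alpha,\beta,M)$ be admissible in dimension $n$ and let $U\in\St(m,n)$. Then $(\alpha,\beta,U^*MU)$ is admissible in dimension $m$. Its cometric $Q^U$ and operator $K^U$ satisfy
\begin{equation}\label{eq:restrict}
Q_B(UYU^*)=Q^U_{U^*BU}(Y),\qquad U^*K_B(UYU^*)U=K^U_{U^*BU}(Y)
\end{equation}
for all $B\in\Sy^n$ and $Y\in\Sy^m$. The map $B\mapsto U^*BU$ does not increase lengths of curves.
\end{lemma}
\begin{proof}
The identities follow by substitution in \eqref{eq:family} and \eqref{eq:K}. Every matrix in $\Sy^m_{++}$ is $U^*BU$ for some $B\in\Sy^n_{++}$, so $Q^U$ is positive definite. The number $\alpha+m\beta$ lies between $\alpha$ and $\alpha+n\beta$. Finally, if $Q^U_{U^*BU}(Y)\le1$, then $\tr(U^*XUY)=\tr(XUYU^*)\le\lVert X\rVert_B$.
\end{proof}

\section{Distances between ellipsoids of different dimensions}\label{sec:main}

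The following sets were introduced in \cite{LSY} for the coordinate embedding $U=\begin{bsmallmatrix}I_m\\0\end{bsmallmatrix}$.

\begin{definition}
Let $U\in\St(m,n)$, $A\in\Sy^m_{++}$, and $B\in\Sy^n_{++}$. Set
\[
\Omega^U_+(A)\coloneqq\{G\in\Sy^n_{++}:U^*GU\preceq A\},\qquad
\Omega^U_-(B)\coloneqq\{H\in\Sy^m_{++}:U^*BU\preceq H\}.
\]
Let $\delta$ and $\delta_U$ be $[0,\infty]$-valued functions on $\Sy^n_{++}\times\Sy^n_{++}$ and $\Sy^m_{++}\times\Sy^m_{++}$ respectively. They satisfy the \emph{containment identity} for $U$ if
\begin{equation}\label{eq:identity}
\inf_{H\in\Omega^U_-(B)}\delta_U(A,H)=\inf_{G\in\Omega^U_+(A)}\delta(G,B)
\qquad\text{for all }A\in\Sy^m_{++},\ B\in\Sy^n_{++}.
\end{equation}
We then denote the common value by $\delta^+_U(A,B)$.
\end{definition}

By \eqref{eq:contain}, $\Omega^U_+(A)$ consists of the ellipsoids that enclose $\mathcal{E}_A$ and $\Omega^U_-(B)$ of those that fit inside $\mathcal{E}_B$. When $\delta$ is symmetric, we abbreviate the right side of \eqref{eq:identity} to $\delta(B,\Omega^U_+(A))$. Our main result is the following.

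\begin{theorem}\label{thm:main}
Let $n\ge3$ and let $\delta$ be the distance of a continuous Riemannian metric on $\Sy^n_{++}$. The following are equivalent.
\begin{enumerate}[\upshape (a)]
\item\label{it:a} There is an $m$ with $2\le m<n$ such that, for every $U\in\St(m,n)$, the identity \eqref{eq:identity} holds with some function $\delta_U$.
\item\label{it:b} For every $1\le m\le n$ and every $U\in\St(m,n)$, the identity \eqref{eq:identity} holds with some Riemannian distance $\delta_U$.
\item\label{it:c} The cometric is $Q^{\alpha,\beta,M}$ for an admissible triple $(\alpha,\beta,M)$.
\end{enumerate}
The implication from \eqref{it:c} to \eqref{it:b} holds for all $n\ge1$, with $\delta_U$ the distance of $Q^{\alpha,\beta,U^*MU}$.
\end{theorem}

The proof occupies Section~\ref{sec:proof}. Before giving it, we discuss the hypotheses and some consequences.

If $\delta$ is invariant under unitary conjugation, then the identity for one $U\in\St(m,n)$ implies it for all of them. For such metrics, Theorem~\ref{thm:main} is a statement about the coordinate embedding alone. Two examples are the Frobenius metric, whose cometric does not tend to zero with $B$, and the log-Euclidean metric, whose cometric is not polynomial in $B$. For both, the identity fails for the coordinate embedding whenever $2\le m<n$, whatever distance is used in dimension $m$.

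The range $2\le m<n$ in \eqref{it:a} cannot be enlarged. For $m=1$, take a small nonzero smooth function $\chi$ with compact support in $\Sy^n_{++}$, and consider the cometric
\[
\tr(BYBY)+\chi(B)\bigl((\tr Y)^2-\tr Y^2\bigr).
\]
The metric is complete, and the second term vanishes at $Y=yy^*$. So $B\mapsto\log y^*By$ has gradient of length one, and the distance from $B$ to $\{G:y^*Gy\le a\}$ is $(\log y^*By-\log a)_+$, as it is for $\delta_2$. For $m=n$, pull back the Bures--Wasserstein metric by $B\mapsto B^{-1}$. Inversion reverses the order and so preserves the identity, but the new cometric is cubic in $B$. Neither example belongs to the family \eqref{eq:family}.

\begin{corollary}\label{cor:complete}
For $n\ge3$, a continuous Riemannian metric satisfying the conditions of Theorem~\ref{thm:main} is complete if and only if $M=0$. In that case it is congruence invariant.
\end{corollary}

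We turn to distances that need not be Riemannian. By simultaneous diagonalization, the $[0,\infty]$-valued functions on pairs in $\Sy^n_{++}$ that are invariant under $(G,B)\mapsto(XGX^*,XBX^*)$ for all invertible $X$ are exactly the functions
\[
\delta_f(G,B)\coloneqq f\bigl(\log\lambda(G^{-1}B)\bigr),\qquad f:\R^n_\downarrow\to[0,\infty].
\]
For the rest of this section, write $C\coloneqq U^*BU$ and $\ell\coloneqq\log\lambda(A^{-1}C)\in\R^m_\downarrow$.

\begin{theorem}\label{thm:invariant}
Let $1\le m\le n$, $U\in\St(m,n)$, and let $f:\R^n_\downarrow\to[0,\infty]$ be any function. Put
\[
g(x)\coloneqq\inf\{f(x,z):z\in\R^{n-m},\ (x,z)\in\R^n_\downarrow\},\qquad x\in\R^m_\downarrow.
\]
Then $\delta=\delta_f$ and $\delta_U=\delta_g$ satisfy \eqref{eq:identity}, and
\begin{equation}\label{eq:value}
\delta^+_U(A,B)=\inf\{f(x):x\in\R^n_\downarrow,\ x_j\ge\ell_j\text{ for }j=1,\dots,m\}.
\end{equation}
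Suppose in addition that $f$ is defined on $\R^n$ and is, in each variable, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then one may take $g(x)=f(x,0)$ instead, and $\delta^+_U(A,B)=f(\ell_+,0)$.
\end{theorem}

The Euclidean norm gives \eqref{eq:LSY}. The last sentence of the theorem also covers the Finsler distances of all unitarily invariant norms, and all divergences $\sum_j\psi(x_j)$ with $\psi$ decreasing to $\psi(0)=0$ and then increasing. We can also evaluate $\delta^+_U$ on three parts of the Riemannian family.

\begin{proposition}\label{prop:values}
Let $\delta$ be the distance of an admissible triple $(\alpha,\beta,M)$, and let $1\le m\le n$.
\begin{enumerate}[\upshape (i)]
\item\label{it:v1} Let $M=0$, $\alpha>0$, and $\alpha+n\beta>0$. Let $s$ be the unique real solution of $\alpha s=\beta\sum_{j=1}^m(\ell_j-s)_+$. Then
\[
\delta^+_U(A,B)^2=\frac1\alpha\sum\nolimits_{j=1}^m\ell_j(\ell_j-s)_+.
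\]
\item\label{it:v2} Let $\alpha=\beta=0$. Then
\[
\delta^+_U(A,B)=2\min_{\Gamma^*\Gamma\preceq I_m}\bigl\lVert(U^*MU)^{-1/2}(C^{1/2}-A^{1/2}\Gamma)\bigr\rVert_F.
\]
\item\label{it:v3} Let $\beta=0$ and $M=\gamma I$, and let $\varphi$ be a primitive of $(\alpha t^2+\gamma t)^{-1/2}$ on $(0,\infty)$. If $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_n$ are the eigenvalues of $A$ and $B$, then
\[
\min_{U\in\St(m,n)}\delta^+_U(A,B)^2=\sum\nolimits_{j=1}^m\bigl(\varphi(b_j)-\varphi(a_j)\bigr)_+^2.
\]
\end{enumerate}
\end{proposition}

Part \eqref{it:v2} is a matrix form of the weak transport formula of \cite{ACJ}. Part \eqref{it:v3} gives a distance that depends only on the shapes of the two ellipsoids. Theorem~\ref{thm:invariant} and Proposition~\ref{prop:values} are proved in Section~\ref{sec:values}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Clearly \eqref{it:b} implies \eqref{it:a}. In Sections~\ref{sec:lift} and \ref{sec:order} we assume \eqref{it:c}, with any $n\ge1$, and prove \eqref{it:b} through the two equalities
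\begin{equation}\label{eq:two}
\delta\bigl(B,\Omega^U_+(A)\bigr)=\inf_{0\prec G\preceq A}\delta_U(U^*BU,G)=\inf_{H\succeq U^*BU}\delta_U(A,H).
\end{equation}
In Sections~\ref{sec:recover}--\ref{sec:boundary} we assume \eqref{it:a} and prove \eqref{it:c}.

We will repeatedly use a fact about linear differential equations. If $\dot X=LX+XL^*$ with $L$ continuous, then
\begin{equation}\label{eq:congruent}
X(t)=\Phi(t)X(0)\Phi(t)^*,\qquad\text{where }\dot\Phi=L\Phi,\ \Phi(0)=I,
\end{equation}
and $\Phi(t)$ is invertible.

\subsection{Lifting curves}\label{sec:lift}

By Lemma~\ref{lem:restrict}, $B\mapsto U^*BU$ is a Riemannian submersion; for the affine-invariant metric, compare \cite{Li}. As our metrics may be incomplete, we must check that horizontal lifts stay in the cone.

\begin{lemma}\label{lem:lift}
Let $B\in\Sy^n_{++}$ and let $C(t)$ be a curve in $\Sy^m_{++}$ with $C(0)=U^*BU$. There is a curve $B(t)$ in $\Sy^n_{++}$ of the same length with $B(0)=B$ and $U^*B(t)U=C(t)$.
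\end{lemma}
\begin{proof}
Define the continuous function $Y(t)$ by $\dot C=K^U_C(Y)$, and put $\widehat Y\coloneqq UYU^*$. Let $B(t)$ be the maximal solution in $\Sy^n$ of $\dot B=K_B(\widehat Y)$ with $B(0)=B$. By \eqref{eq:restrict}, $U^*B(t)U$ solves the same equation as $C(t)$, so the two are equal. Hence $F\coloneqq B(t)U$ satisfies
\[
\dot F=\alpha FYC+\beta\tr(CY)F+\tfrac12(FYU^*MU+MUYC).
\]
This equation is linear in $F$, with coefficients continuous on $[0,1]$, so $F$ is bounded. Now $\dot B=LB+BL^*$ with the bounded matrix
\[
L\coloneqq\tfrac12\bigl(\alpha FYU^*+M\widehat Y+\beta\tr(CY)I\bigr).
\]
By \eqref{eq:congruent}, $B(t)$ is positive definite and bounded. So it exists on all of $[0,1]$, and $\lVert\dot B\rVert_B^2=Q_B(\widehat Y)=Q^U_C(Y)=\lVert\dot C\rVert_C^2$.
\end{proof}

A curve from $B$ to $\Omega^U_+(A)$ projects to a curve, no longer than itself, from $U^*BU$ to some $G\preceq A$. Conversely, Lemma~\ref{lem:lift} lifts any curve of the latter kind to one of the former. This proves the first equality in \eqref{eq:two}.

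\begin{proof}[Proof of Corollary~\ref{cor:complete}]
If $M=0$, then \eqref{eq:family} is congruence invariant, so the metric is homogeneous and hence complete. Otherwise choose a unit vector $y$ with $\gamma\coloneqq y^*My>0$, and take $U=y$. The metric on $\Sy^1_{++}=(0,\infty)$ is $du^2/((\alpha+\beta)u^2+\gamma u)$, in which $(0,1]$ has finite length. Lifting the segments from $2^{-k}$ to $2^{-k-1}$ in succession gives a Cauchy sequence $B_k$ with $y^*B_ky\to0$. It has no limit in $\Sy^n_{++}$.
\end{proof}

\subsection{Carrying the order along a curve}\label{sec:order}

The second equality in \eqref{eq:two} involves only $\Sy^m_{++}$. In this subsection we work there, writing $Q$, $K$, $M$ for $Q^U$, $K^U$, $U^*MU$, and $q$ for the form \eqref{eq:q} on $\Sy^m$.

\begin{lemma}\label{lem:order}
Let $H(t)$ be a curve in $\Sy^m_{++}$ and let $C_0\in\Sy^m_{++}$. If $C_0\preceq H(0)$, there is a curve $C(t)$ from $C_0$, no longer than $H(t)$, with $C(t)\preceq H(t)$ for all $t$. The same holds with $\succeq$ in place of $\preceq$.
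\end{lemma}
\begin{proof}
Define $Y(t)$ by $\dot H=K_H(Y)$. For $C\in\Sy^m_{++}$, put
\[
R\coloneqq(H^{-1/2}CH^{-1/2})^{1/2},\qquad T\coloneqq H^{1/2}RH^{-1/2},\qquad E\coloneqq H^{-1/2}(R+I)^{-1}H^{-1/2}.
\]
These matrices depend smoothly on $(H,C)$. Since $R-I=(R^2-I)(R+I)^{-1}$, they satisfy
\begin{equation}\label{eq:T}
THT^*=C,\qquad T-I=(C-H)E.
\end{equation}
Let $D$ stand for $C$ in the case $\preceq$ and for $H$ in the case $\succeq$. Let $C(t)$ be the maximal solution in $\Sy^m_{++}$ of
\begin{equation}\label{eq:ode}
\dot C=\alpha\,THYHT^*+\beta\tr(HY)\,C+\tfrac12(DYM+MYD),\qquad C(0)=C_0.
\end{equation}

We first show that the order is preserved. Put $\Delta\coloneqq C-H$, so that $D-H=\theta\Delta$ with $\theta=1$ in the case $\preceq$ and $\theta=0$ in the case $\succeq$. For Hermitian $X$,
\[
TXT^*-X=\tfrac12\bigl[(T-I)X(T+I)^*+(T+I)X(T-I)^*\bigr].
\]
Subtracting $\dot H=K_H(Y)$ from \eqref{eq:ode} and using \eqref{eq:T}, we obtain $\dot\Delta=L\Delta+\Delta L^*$ with
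\[
L^*=\tfrac12\bigl[\alpha EHYH(T+I)^*+\beta\tr(HY)I+\theta YM\bigr].
\]
By \eqref{eq:congruent}, $\Delta(t)$ is congruent to $\Delta(0)$. So the order persists, and in both cases $D\preceq C$ and $D\preceq H$.

Next we bound the speed. Put $F\coloneqq TH^{1/2}$ and $S\coloneqq H^{1/2}YH^{1/2}$, so that $FF^*=C$ and $THYHT^*=FSF^*$. For $Z\in\Sy^m$,
\[
\tr(\dot CZ)=q(S,F^*ZF)+\re\tr(DYMZ).
\]
Both $q(\cdot,\cdot)$ and $(Y,Z)\mapsto\re\tr(DYMZ)$ are positive semidefinite symmetric bilinear forms. The Cauchy--Schwarz inequality for their direct sum gives
\[
\bigl(\tr\dot CZ\bigr)^2\le\bigl[q(S)+\tr(DYMY)\bigr]\bigl[q(F^*ZF)+\tr(DZMZ)\bigr]\le Q_H(Y)\,Q_C(Z),
\]
where we used $D\preceq H$ in the first factor and $D\preceq C$ in the second. Hence $\lVert\dot C\rVert_C\le\lVert\dot H\rVert_H$.

It remains to see that the solution exists on $[0,1]$. In the case $\preceq$, we have $C\preceq H$, and
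\[
\frac{d}{dt}\log\det C=\tr(C^{-1}\dot C)=(\alpha+m\beta)\tr S+\tr(YM)
\]
is bounded. In the case $\succeq$, we have $C\succeq H$. Also $\lvert\tr FSF^*\rvert\le\lVert S\rVert_F\tr C$, so $\tr\dot C\le c\,(1+\tr C)$ for a constant $c$, and $\tr C$ is bounded. In either case $C(t)$ stays in a compact subset of $\Sy^m_{++}$.
\end{proof}

Now let $C=U^*BU$. Given $H\succeq C$ and a curve from $H$ to $A$, Lemma~\ref{lem:order} provides a curve of no greater length from $C$ to some $G\preceq A$. Given $G\preceq A$ and a curve from $G$ to $C$, it provides a curve of no greater length from $A$ to some $H\succeq C$. This proves the second equality in \eqref{eq:two}, and so \eqref{it:c} implies \eqref{it:b}.

\subsection{Recovering the cometric from the identity}\label{sec:recover}

From here on, $Q$ is a continuous cometric satisfying \eqref{it:a} for a fixed $m$ with $2\le m<n$. The set $\Omega^U_-(B)$ depends only on $U^*BU$. Therefore
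\begin{equation}\label{eq:depends}
\delta\bigl(B,\Omega^U_+(A)\bigr)\text{ depends on $B$ only through }U^*BU.
\end{equation}
This is the only consequence of \eqref{it:a} that we will use.

\begin{lemma}\label{lem:key}
Let $U\in\St(m,n)$, $B\in\Sy^n_{++}$, and $0\preceq Y\in\Sy(\im U)$. Let $B_0\in\Sy^n_+$ be a point to which $Q$ extends continuously, with $U^*B_0U=U^*BU$. If $P\succeq0$ and $\tr(PB_0)=0$, then
\[
Q_{B_0}(Y-P)\ge Q_B(Y).
\]
\end{lemma}
\begin{proof}
We may assume $Y\ne0$. Put $X\coloneqq K_B(Y)$. For small $t>0$, put $A_t\coloneqq U^*(B-tX)U$ and $h(t)\coloneqq\delta(B,\Omega^U_+(A_t))$. Since $B-tX\in\Omega^U_+(A_t)$,
\begin{equation}\label{eq:upper}
h(t)\le t\,Q_B(Y)^{1/2}+o(t).
\end{equation}
For $0<s\le1$, the matrix $B_s\coloneqq(1-s)B_0+sB$ is positive definite and $U^*B_sU=U^*BU$. So $h(t)=\delta(B_s,\Omega^U_+(A_t))$ by \eqref{eq:depends}. For $G\in\Omega^U_+(A_t)$, we have $U^*(B_s-G)U\succeq tU^*XU$. As $Y=U(U^*YU)U^*$ and $Y,P\succeq0$, this gives
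\[
\tr(Y-P)(B_s-G)\ge t\tr(YX)-\tr(PB_s)=t\,Q_B(Y)-s\tr(PB).
\]
Take any $\kappa>Q_{B_0}(Y-P)^{1/2}$, apply Lemma~\ref{lem:local} with $Z=Y-P$, and let $s\to0$. We find
\[
h(t)\ge\min\{\rho,\ t\,Q_B(Y)/\kappa\},
\]
with $\rho>0$ independent of $t$. Comparison with \eqref{eq:upper} as $t\to0$ gives $\kappa\ge Q_B(Y)^{1/2}$.
\end{proof}

Take $P=0$ and $B_0$ positive definite, and then exchange $B$ and $B_0$. The forms $Q_B$ and $Q_{B_0}$ agree on the positive semidefinite cone of $\Sy(\im U)$, which has interior, and hence on all of $\Sy(\im U)$.

Now let $V$ be a plane, $w\perp V$, and $z\in\F^n$. Because $2\le m<n$, there is a $U\in\St(m,n)$ with $V\subseteq\im U\subseteq w^\perp$, and then $U^*(wz^*+zw^*)U=0$. We conclude that
\begin{equation}\label{eq:plane}
Q_{B+wz^*+zw^*}(Y)=Q_B(Y)\qquad\text{for all }Y\in\Sy(V),
\end{equation}
provided both base points are positive definite. The matrices $wz^*+zw^*$ with $w\perp V$ span $\Sy(V)^\perp$.

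\subsection{Solving for the cometric}\label{sec:solve}

We will show that \eqref{eq:plane} has only polynomial solutions. The algebraic step is the following.

\begin{lemma}\label{lem:quadratic}
Let $n\ge3$ and let $P:\Sy^n\to\Sy^n$ be a homogeneous quadratic map that takes $\Sy(V)$ into itself for every plane $V$. There are unique $M,N\in\Sy^n$ such that
\begin{equation}\label{eq:P}
P(Y)=YMY+\tr(NY)\,Y.
\end{equation}
Moreover, if a map of this form vanishes on $\Sy(V)$ for a plane $V$, then $M|_V=N|_V=0$.
\end{lemma}
\begin{proof}
We identify $\Sy(V)$ with $\Sy^2$ by an orthonormal basis of $V$. For $2\times2$ matrices, the Cayley--Hamilton theorem applied to $YM$ gives
\begin{equation}\label{eq:CH}
YMY-\tr(MY)\,Y=-\det(Y)\adj(M),
\end{equation}
first for invertible $M$ and then for all $M$ by continuity. If \eqref{eq:P} vanishes on $\Sy(V)$, then taking $Y=yy^*$ shows that $N|_V=-M|_V$, and \eqref{eq:CH} shows that $M|_V=0$. This proves the last assertion and uniqueness.

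For existence, note that every line is an intersection of two planes. So $P(yy^*)=c(y)yy^*$ for a real continuous function $c$ on $\F^n\setminus\{0\}$. Both $c(y)\lvert y_1\rvert^2$ and $c(y)\lvert y_2\rvert^2$ are homogeneous quartic polynomials in the real coordinates of $y$. Since $\lvert y_1\rvert^2$ and $\lvert y_2\rvert^2$ are coprime, $c$ is a homogeneous quadratic polynomial. It satisfies $c(ty)=\lvert t\rvert^2c(y)$ for $t\in\F$, so $c(y)=y^*N_0y$ for some $N_0\in\Sy^n$. After subtracting $\tr(N_0Y)Y$, we may assume that $P$ vanishes on matrices of rank one.

The determinant is a Lorentzian quadratic form on $\Sy^2$, so any quadratic form vanishing on its null cone is a multiple of it. Thus $P$ equals $\det(Y)$ times a constant matrix on $\Sy(V)$. By \eqref{eq:CH}, there is a unique $M_V\in\Sy(V)$ with
\begin{equation}\label{eq:MV}
P(Y)=YM_VY-\tr(M_VY)\,Y\qquad\text{for }Y\in\Sy(V).
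\end{equation}

We claim that the forms $M_V$ are compatible. Fix a unit vector $y$, and let $P(\cdot,\cdot)$ be the polarization of $P$. If $z\perp y$ is a unit vector and $V$ is spanned by $y$ and $z$, then $2P(yy^*,zz^*)=P(\Pi_V)=M_V-\tr(M_V)\Pi_V$. Hence
\[
2P(yy^*,zz^*)|_{y^\perp}=-(y^*M_Vy)\,zz^*.
\]
By Lemma~\ref{lem:scalar}, the linear map $Z\mapsto P(yy^*,Z)|_{y^\perp}$ on $\Sy(y^\perp)$ is scalar. So $\mu(y)\coloneqq y^*M_Vy$ is the same for all planes $V$ containing $y$.

The resulting function $\mu$ on $\F^n$ is a Hermitian form on each plane, so it obeys the parallelogram law. As in the argument of Jordan and von Neumann \cite{JvN}, this makes $\mu(y+z)-\mu(y-z)$ additive in each variable. It is also $\R$-homogeneous in each variable, as one sees inside a plane containing $y$ and $z$. Together with $\mu(ty)=\lvert t\rvert^2\mu(y)$, this gives $\mu(y)=y^*My$ for some $M\in\Sy^n$, and $M|_V=M_V$ for all $V$.

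By \eqref{eq:MV}, the quadratic map $P(Y)-YMY+\tr(MY)Y$ vanishes on all matrices of rank at most two. Its polarization then vanishes on all pairs $(yy^*,zz^*)$, so the map is zero.
\end{proof}

\begin{lemma}\label{lem:polynomial}
There are $\alpha,\beta\in\R$, $M,N\in\Sy^n$, and a quadratic form $Q_0$ on $\Sy^n$ such that
\begin{equation}\label{eq:polynomial}
Q_B(Y)=Q_0(Y)+\tr(BY)\tr(NY)+Q^{\alpha,\beta,M}_B(Y).
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $Q$ is smooth in $B$. Write $\partial_X$ for the derivative in $B$ in the direction $X$. By \eqref{eq:plane},
\begin{equation}\label{eq:pde}
\partial_XQ_B(Y)=0\qquad\text{whenever $V$ is a plane, $Y\in\Sy(V)$, and }X\in\Sy(V)^\perp.
\end{equation}
Define $P_B(Y)\in\Sy^n$ by $\tr(XP_B(Y))=\partial_XQ_B(Y)$. Then \eqref{eq:pde} says that $P_B$ preserves each $\Sy(V)$. By Lemma~\ref{lem:quadratic},
\[
P_B(Y)=YM(B)Y+\tr(N(B)Y)\,Y.
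\]
The matrices $M(B)$ and $N(B)$ depend linearly on $P_B$, so they are smooth in $B$.

Let $X\in\Sy(V)^\perp$ and $Y\in\Sy(V)$. For every $X'$, we have $\tr(X'\partial_XP_B(Y))=\partial_{X'}\partial_XQ_B(Y)=0$. The last assertion of Lemma~\ref{lem:quadratic} now shows that $\partial_XM(B)$ and $\partial_XN(B)$ lie in $\Sy(V)^\perp$. Thus the linear map $X\mapsto\partial_XM(B)$ preserves $\Sy(V)^\perp$ for every plane $V$. Its adjoint preserves every $\Sy(V)$, and hence, by intersecting two planes, every $\R\,yy^*$. By Lemma~\ref{lem:scalar}, $\partial_XM(B)=a(B)X$ for a smooth real function $a$.

Symmetry of second derivatives gives $(\partial_{X'}a)X=(\partial_Xa)X'$. Taking $X$ and $X'$ linearly independent shows that $a$ is constant. So $M(B)=2\alpha B+M$, and in the same way $N(B)=2\beta B+N$, for constants $\alpha,\beta,M,N$. Hence $Q_B(Y)$ has the same derivative in $B$ as $\tr(BY)\tr(NY)+Q^{\alpha,\beta,M}_B(Y)$, which proves \eqref{eq:polynomial}.

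If $Q$ is only continuous, choose a smooth function $\eta\ge0$ with integral one and compact support in $\Sy^n_{++}$. The forms $\int Q_{B+\varepsilon W}\,\eta(W)\,dW$ are smooth in $B\in\Sy^n_{++}$, satisfy \eqref{eq:plane}, and converge pointwise to $Q_B$ as $\varepsilon\downarrow0$. Each has the form \eqref{eq:polynomial}. Functions of that form make up a finite-dimensional vector space, which is closed under pointwise limits.
\end{proof}

\subsection{Behavior at the boundary}\label{sec:boundary}

It remains to remove the first two terms of \eqref{eq:polynomial} and to check the signs. The formula extends $Q$ continuously to $\Sy^n_+$, with value $Q_0$ at $B=0$. In particular, $Q_0$ is positive semidefinite.

Let $y$ and $v$ be linearly independent unit vectors. Since $m<n$, there is a $U\in\St(m,n)$ with $y\in\im U$ and $v\notin\im U$. For $\tau>0$, put
\[
B_0\coloneqq\tau(I-vv^*),\qquad B\coloneqq B_0+I-UU^*.
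\]
Then $B$ is positive definite and $U^*BU=U^*B_0U$. By \eqref{eq:polynomial}, $Q_B(yy^*)$ depends on $B$ only through $y^*By$, so $Q_B(yy^*)=Q_{B_0}(yy^*)$. Lemma~\ref{lem:key} with $P=\varepsilon vv^*$ gives
\[
Q_{B_0}(yy^*-\varepsilon vv^*)\ge Q_{B_0}(yy^*)\qquad\text{for all }\varepsilon>0.
\]
Hence $Q_{B_0}(yy^*,vv^*)\le0$. Letting $\tau\to0$ and then $v\to y$, we get $Q_0(yy^*)\le0$. A positive semidefinite form that vanishes on a spanning set is zero, so $Q_0=0$.

Now divide $Q_{tB}(Y)\ge0$ by $t$ and let $t\downarrow0$. This gives
\[
\tr(BYMY)+\tr(BY)\tr(NY)\ge0\qquad\text{for all }B\in\Sy^n_+,\ Y\in\Sy^n.
\]
For orthonormal $b,z$ and $s\in\R$, take $B=bb^*$ and $Y=bb^*+szz^*$. The inequality becomes
\[
b^*Mb+b^*Nb+s\,z^*Nz\ge0.
\]
As $s$ is arbitrary, $z^*Nz=0$. So $N=0$, and then $M\succeq0$. Finally, $t^{-2}Q_{tI}(Y)\to q(Y)$ as $t\to\infty$, so $q$ is positive semidefinite. By \eqref{eq:q}, $\alpha\ge0$ and $\alpha+n\beta\ge0$. The triple is admissible because $Q$ is a cometric. Thus \eqref{it:a} implies \eqref{it:c}, and Theorem~\ref{thm:main} is proved. \qed

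\section{Proofs of Theorem~\ref{thm:invariant} and Proposition~\ref{prop:values}}\label{sec:values}

As before, $C=U^*BU$ and $\ell=\log\lambda(A^{-1}C)$. We will use the Courant--Fischer formula \cite[Chapter~4]{HJ} in the form
\begin{equation}\label{eq:CF}
\lambda_j(G^{-1}B)=\max_{\dim W=j}\ \min_{0\ne x\in W}\frac{x^*Bx}{x^*Gx}.
\end{equation}

\subsection{Congruence invariant distances}

The argument of \cite{LSY} finds the nearest point for one particular function of the spectrum. The same tools identify all the spectra that occur.

\begin{lemma}\label{lem:spectra}
We have
\begin{align*}
\{\log\lambda(A^{-1}H):H\in\Omega^U_-(B)\}&=\{x\in\R^m_\downarrow:x\ge\ell\},\\
\{\log\lambda(G^{-1}B):G\in\Omega^U_+(A)\}&=\{x\in\R^n_\downarrow:(x_1,\dots,x_m)\ge\ell\}.
\end{align*}
\end{lemma}
\begin{proof}
If $H\succeq C$, then \eqref{eq:CF} gives $\lambda_j(A^{-1}H)\ge\lambda_j(A^{-1}C)$. If $U^*GU\preceq A$, then restricting \eqref{eq:CF} to subspaces of $\im U$ gives $\lambda_j(G^{-1}B)\ge\lambda_j(A^{-1}C)$ for $j\le m$.

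For the reverse inclusions, choose a basis $u_1,\dots,u_m$ of $\F^m$ in which the forms $C$ and $A$ have matrices $I_m$ and $\diag(e^{-\ell_j})$. Given $x$ in the first set, let $H$ be the form with matrix $\diag(e^{x_j-\ell_j})$ in this basis. Then $H\succeq C$ and $\lambda(A^{-1}H)=e^x$. Given $x$ in the second set, extend $Uu_1,\dots,Uu_m$ to a basis of $\F^n$ that is orthonormal for $B$, and let $G$ have matrix $\diag(e^{-x_j})$ in that basis. Then $U^*GU\preceq A$ and $\lambda(G^{-1}B)=e^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
By Lemma~\ref{lem:spectra}, the right side of \eqref{eq:identity} is the infimum in \eqref{eq:value}, and the left side is the infimum of $g(x)$ over $x\in\R^m_\downarrow$ with $x\ge\ell$. These agree by the definition of $g$.

Under the monotonicity assumption, $f$ does not increase when a coordinate $x_j\ge\ell_j$, $j\le m$, is replaced by $(\ell_j)_+$, or when a coordinate $x_j$, $j>m$, is replaced by $0$. The points $\ell_+\in\R^m_\downarrow$ and $(\ell_+,0)\in\R^n_\downarrow$ are feasible. So with $g(x)=f(x,0)$, both infima equal $f(\ell_+,0)$.
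\end{proof}

\subsection{Calculating $\delta^+_U(A,B)$}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
\eqref{it:v1} Let $q(y)=\alpha\sum_jy_j^2+\beta(\sum_jy_j)^2$ on $\R^m$, and let $p$ be the dual quadratic form,
\[
p(x)=\frac1\alpha\Bigl[\sum\nolimits_jx_j^2-\frac{\beta}{\alpha+m\beta}\Bigl(\sum\nolimits_jx_j\Bigr)^2\Bigr].
\]
Then $\delta_U(A,H)^2=p(\log\lambda(A^{-1}H))$; see \cite{TP}. Indeed, the metric of \eqref{eq:delta2} is the product of the determinant-one slice and the line $\log\det$, and our metric rescales the two factors by constants. By Lemma~\ref{lem:spectra}, we must minimize $p(x)$ over $x\in\R^m_\downarrow$ with $x\ge\ell$.

The function $s\mapsto\alpha s-\beta\sum_j(\ell_j-s)_+$ is piecewise linear with slopes $\alpha+k\beta>0$, $0\le k\le m$, so it has exactly one zero $s$. Put $y\coloneqq(\ell-s)_+/\alpha\ge0$. For $x\ge\ell$,
\[
p(x)\ge2\,x\cdot y-q(y)\ge2\,\ell\cdot y-q(y).
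\]
Take $x_j=\alpha y_j+\beta\sum_iy_i=\max\{\ell_j,s\}$. This $x$ is feasible and satisfies $p(x)=q(y)=x\cdot y=\ell\cdot y$. So both inequalities are equalities, and the minimum is $\ell\cdot y$.

\eqref{it:v2} For the triple $(0,0,4I)$, the distance between $FF^*$ and $F'F'^*$, with $F,F'$ invertible, is the minimum of $\lVert F-F'W\rVert_F$ over unitary $W$ \cite{BJL}. Congruence by $X\coloneqq2(U^*MU)^{-1/2}$ carries the metric of $(0,0,U^*MU)$ to that of $(0,0,4I)$. Hence
\[
\delta_U(C,G)=\min_W\lVert X(C^{1/2}-G^{1/2}W)\rVert_F.
\]
As $W$ ranges over the unitary matrices and $G$ over $0\prec G\preceq A$, the matrix $\Gamma=A^{-1/2}G^{1/2}W$ ranges over the invertible contractions. These are dense among all contractions, and the first equality in \eqref{eq:two} gives the formula.

\eqref{it:v3} Here $\delta_U$ does not depend on $U$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_j$, the operator \eqref{eq:K} multiplies the $(i,j)$ entry by $\alpha h_ih_j+\gamma(h_i+h_j)/2$. So
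\[
\lVert X\rVert_H^2\ge\sum\nolimits_j\varphi'(h_j)^2X_{jj}^2,
\]
with equality for diagonal $X$. By approximation, it suffices to use polynomial curves when computing distances. Along such a curve, Rellich's theorem \cite[Chapter~II, \S6]{Kato} provides analytic eigenvalues $h_j(t)$ and analytic orthonormal eigenvectors, and $\dot h_j$ is the $j$th diagonal entry of $\dot H$ in this basis. The length of the curve is therefore at least the Euclidean length of $t\mapsto\varphi(h(t))$. By the rearrangement inequality, if $h_1\le\dots\le h_m$ are the eigenvalues of $H$, then
\[
\delta_U(A,H)^2\ge\sum\nolimits_j\bigl(\varphi(h_j)-\varphi(a_j)\bigr)^2.
\]
If $H\succeq U^*BU$, then $h_j\ge b_j$ by Weyl monotonicity and Cauchy interlacing. As $\varphi$ is increasing, this gives the required lower bound for every $U$.

To attain it, choose $U$ that maps an orthonormal eigenbasis of $A$ to eigenvectors of $B$, matching $a_j$ with $b_j$. In this basis of $\F^m$, take $H=\diag(\max\{a_j,b_j\})\succeq U^*BU$, and join $A$ to $H$ through diagonal matrices with each $\varphi(h_j(t))$ affine in $t$.
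\end{proof}

\end{document}
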